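\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\B}{\mathcal B}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A max--min formula for dynamic mean-variance reinsurance\\ under arbitrary heterogeneous beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the equilibrium incentive-compatible reinsurance contract of a mean-variance insurer in the Cram\'er--Lundberg model, for any pair of beliefs about the claim size that have the required moments. Guo, Han and Wang treated piecewise regular likelihood ratios with $n$ pieces, and described the contract up to $2n+1$ unknown parameters. We remove all of their regularity assumptions and leave no parameter undetermined. The indemnity at each claim size is given by a max--min formula involving only averages over intervals. It is also determined by the sign change of one increasing scalar function, whatever the number of pieces. The contract decreases in time and satisfies a sharp Lipschitz estimate, and the equilibrium is unique among all predictable strategies. An example shows that infinitely many layers arise when the reinsurer simply rounds claims up.
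\end{abstract}

\section{Introduction}

\subsection{Background}
The mean-variance criterion is a standard objective in reinsurance design. In continuous time it is time-inconsistent, so one looks for an equilibrium among the insurer's successive selves; see \citet{BKM17}. When both parties use the same claim distribution and the premium follows the expected value principle, the equilibrium contract is excess-of-loss \citep{LLY17}. When their beliefs differ, the best unconstrained contract may decrease in the claim or grow faster than it. The incentive compatibility condition of \citet{HMS83} excludes both behaviours by keeping the slope of the indemnity in $[0,1]$.

\subsection{Research Motivation and Problem Statement}
\citet{GHW25} introduced the dynamic mean-variance problem with heterogeneous beliefs and this constraint. Their main result, Theorem 2, assumes that the insurer's distribution function is strictly increasing, that the likelihood ratio has finite variation, and that both are differentiable outside a finite set. It further assumes that the half-line splits into finitely many intervals, on each of which the derivative of the likelihood ratio stays in one of three ranges. With $n$ intervals, the theorem gives the shape of the contract in terms of up to $2n+1$ parameters, which remain to be found by a joint minimization.

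This leaves two questions. What is the contract when no such partition exists? Can its values, and not only its shape, be expressed through the two beliefs? We answer both.

\subsection{Literature Review}
For general beliefs, optimal contracts have been characterized implicitly. Following the marginal indemnity method of \citet{A15}, the slope is determined by the sign of a function that depends on the unknown contract; see \citet{CZ20}, \citet{CJZ23} and Lemma 1 of \citet{GHW25}. \citet{X23} and \citet{JXZ24} write such conditions as double-obstacle problems. The static problem in the latter paper is the one that arises here, and is solved there in (semi)closed form in three examples. Parametric forms under piecewise regularity appear in \citet{GJR23} and \citet{CJZ23}. More recently, \citet{FX26} obtain local shapes and comparison principles under dependence ambiguity, and \citet{HLW26} obtain threshold rules for expectiles.

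Our approach is modelled on the max--min formula of isotonic regression \citep{RWD88}, where the slope is bounded on one side only. Versions are known for isotonic regression between given bounds \citep[see][]{BRS10} and for total variation denoising \citep{C24}. For two-sided slope bounds and finitely many data points there are fast algorithms \citep{APS10}. We are not aware of an earlier max--min formula for two-sided slope bounds.

\subsection{Main Contributions}
We assume only a finite second moment under the insurer's belief and a finite mean under the reinsurer's. Atoms, gaps in the supports and mutually singular beliefs are allowed.

Our main result, Theorem \ref{thm:main}, is a max--min formula for the equilibrium indemnity. Each contract with finitely many layers yields an explicit lower and upper bound at a given claim size, and the best bounds are exact. Under a lower bound on the insurer's density, $m$ layers give accuracy $O(m^{-1/2})$, uniformly over all beliefs of the reinsurer. Theorem \ref{thm:scalar} finds the exact value by two nested monotone scalar searches. The six shapes of \citet{GHW25} are recovered under local monotonicity alone (Corollary \ref{cor:shape}), and their parameters are now determined.

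The comparison argument behind the formula also strengthens the dynamic conclusions. \citet[Theorem 3]{GHW25} prove continuity in time for piecewise $C^1$ likelihood ratios. We prove monotonicity and a sharp Lipschitz estimate for all beliefs (Theorem \ref{thm:time}). Their uniqueness argument concerns the minimizer in the extended HJB system. We prove uniqueness among all predictable strategies (Theorem \ref{thm:eq}).

\subsection{Organization of the Paper}
Section \ref{sec:2} sets out the model and Section \ref{sec:3} states the general results. Section \ref{sec:4} treats two special forms of heterogeneity, Section \ref{sec:5} solves a numerical example, and Section \ref{sec:6} concludes. Proofs are collected in the appendix.

\section{Formulation of problem}\label{sec:2}
Let $P$ and $Q$ be the laws on $[0,\infty)$ that the insurer and the reinsurer assign to a claim $Y$. Write $\E,\E^Q$ for the expectations and $S,S^Q$ for the survival functions. Throughout,
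\[
\E[Y^2]<\infty,\qquad \E^Q[Y]<\infty .
\]
We write $P(a,b]=P(a<Y\le b)$ for $0\le a<b\le\infty$, and similarly for $Q$. Let $\Sigma=\supp(P+Q)$. Lebesgue measure is denoted by $|\cdot|$, and $x^\pm=\max\{\pm x,0\}$.

Under the insurer's probability $\mathbb P$, claims form a Poisson random measure $\mu$ on $[0,T]\times[0,\infty)$ with intensity $\mathrm dt\,P(\mathrm dy)$. Let $(\mathcal F_t)$ be its augmented natural filtration. The incentive-compatible indemnities are
\[
\C=\{f:[0,\infty)\to\R\mid f(0)=0,\ 0\le f(y)-f(x)\le y-x\text{ for }x\le y\}.
\]
An indemnity $I$ lies in $\C$ exactly when its retention $R(y)=y-I(y)$ does.

\begin{definition}
An admissible strategy is a predictable random field $I(t,y)$ with $I(t,\cdot)\in\C$ for all $t$.
\end{definition}

Fix an income rate $c$, an interest rate $r>0$, a loading $\theta>-1$ and a risk aversion $\gamma>0$. The surplus and the objective are
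\begin{gather*}
\mathrm dX(t)=\Big(c+rX(t)-(1+\theta)\int I(t,y)\,Q(\mathrm dy)\Big)\mathrm dt-\int\big(y-I(t,y)\big)\,\mu(\mathrm dt,\mathrm dy),\\
J_t(I)=\E_t[X(T)]-\frac\gamma2\operatorname{Var}_t[X(T)],
\end{gather*}
where the subscript $t$ means conditioning on $\mathcal F_t$ under $\mathbb P$.

\section{Optimal reinsurance with mean-variance preference}\label{sec:3}
We first reduce the game to a static problem at each date, and then solve that problem.

\subsection{Equilibrium strategy, its existence and uniqueness}
\begin{definition}\label{def:eq}
For admissible $\hat I$ and $I$, let $I^h$ equal $I$ on $(t,t+h]$ and $\hat I$ at other times. We call $\hat I$ an equilibrium if, for every $t<T$, every admissible $I$ and every sequence $h_j\downarrow0$,
\[
\liminf_{j\to\infty}\frac{J_t(\hat I)-J_t(I^{h_j})}{h_j}\ge0\quad\text{a.s.}
\]
\end{definition}
As in \citet{GHW25}, a deviation leaves the later strategy process unchanged, so the notion is open-loop. We condition on $\mathcal F_t$ in order to allow candidates that depend on the claim history. Put
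\[
k_t=\gamma e^{r(T-t)},\qquad H(t,I)=(1+\theta)\E^Q[I(Y)]+\E[Y-I(Y)]+\frac{k_t}2\E\big[(Y-I(Y))^2\big].
\]
Apart from the choice of a smallest minimizer, the next statement appears in \citet[Section 3.2]{JXZ24}.

\begin{proposition}\label{prop:exist}
For each $t$, the functional $H(t,\cdot)$ has a pointwise smallest minimizer $I^*(t,\cdot)$ in $\C$. All minimizers agree on $\Sigma$.
\end{proposition}

We write $R^*(t,y)=y-I^*(t,y)$.

\begin{theorem}\label{thm:eq}
The strategy $I^*$ is an equilibrium, and
\[
J_t(I^*)=e^{r(T-t)}X(t)+\int_t^Te^{r(T-s)}\big(c-H(s,I^*(s,\cdot))\big)\dd s .
\]
Every equilibrium $\hat I$ satisfies $\hat I(t,\cdot)=I^*(t,\cdot)$ on $\Sigma$, $\mathrm dt\otimes\mathrm d\mathbb P$-almost everywhere.
\end{theorem}

\subsection{The form of the equilibrium strategy}
Let $\B$ be the family of finite unions of intervals $[\alpha,\beta)\subset[0,\infty)$, with $\beta=\infty$ and the empty union allowed. The components of $B\in\B$ are its \emph{layers}. The contract that cedes exactly these layers is
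\[
I_B(y)=|B\cap[0,y]| .
\]
For $0\le a<b\le\infty$ define
\begin{align*}
\Phi_t(a,b)&=\E[Y\mid a<Y\le b]+\frac1{k_t}\Big(1-(1+\theta)\frac{Q(a,b]}{P(a,b]}\Big),\\
\Delta_t(B;a,b)&=\Phi_t(a,b)-\E[I_B(Y)\mid a<Y\le b],
\end{align*}
with both equal to $-\infty$ if $P(a,b]=0$. Ignoring the constraint, $\Delta_t(B;a,b)$ is the constant that the insurer would most like to add to $I_B$ on $(a,b]$.

Fix $y>0$. Moving cover from a ceded point $a<y$ to an unceded point $b\ge y$ lowers the indemnity on $(a,b]$, and the opposite move raises it. The value $b=\infty$ stands for dropping or adding cover at $a$ with no offset. Accordingly we set
\begin{align*}
\underline I_t(B;y)&=I_B(y)-\sup\big\{\Delta_t(B;a,b)^-:\ 0\le a<y\le b\le\infty,\ a\in B,\ b\notin B\big\},\\
\overline I_t(B;y)&=I_B(y)+\sup\big\{\Delta_t(B;a,b)^+:\ 0\le a<y\le b\le\infty,\ a\notin B,\ b\in B\cup\{\infty\}\big\},
\end{align*}
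with $\sup\emptyset=0$. Neither expression involves the unknown contract or a likelihood ratio.

\begin{theorem}\label{thm:main}
Let $t\in[0,T]$ and $y>0$.
\begin{enumerate}
\item[(i)] For arbitrary beliefs,
\[
I^*(t,y)=\sup_{B\in\B}\underline I_t(B;y)\le\inf_{B\in\B}\overline I_t(B;y),
\]
and equality holds throughout when $y\in\Sigma$.
\item[(ii)] Suppose that $P(\mathrm dx)\ge p\dd x$ on $(0,y)$ for some $p>0$. For every $m\ge3$ there are $B_1,B_2\in\B$, each with at most $m$ layers, such that $\underline I_t(B_1;y)$ and $\overline I_t(B_2;y)$ differ from $I^*(t,y)$ by at most
\[
\sqrt{\frac{15\,(2+\theta+k_t\E[Y])}{k_t\,p\,m}} .
\]
\end{enumerate}
\end{theorem}

The bound in (ii) does not depend on $Q$. We do not claim that its exponent is optimal.

The search over layers can be replaced by a search over two numbers: a trial retention $z$ at the claim size $y$, and a threshold $\ell$. Fix $t$ and $y>0$, and put
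\[
N(s)=(1+\theta)S^Q(s)-S(s),\qquad
K_w(s)=\begin{cases}N(s)+k_t\int_{(y,s]}w\dd P,&s\ge y,\\[2pt] N(s)-k_t\int_{(s,y]}w\dd P,&s<y.\end{cases}
\]
Starting from the value $z$ at $y$, we retain the layers on which $K_w$ is above the threshold:
\[
(\Gamma w)(x)=\begin{cases}z+|\{s\in(y,x):K_w(s)>\ell\}|,&x\ge y,\\ z-|\{s\in(x,y):K_w(s)\ge\ell\}|,&0\le x<y.\end{cases}
\]
Let $w_0(x)=z-(y-x)^+$, and define
\begin{gather*}
w_{z,\ell}=\lim_{j\to\infty}\Gamma^jw_0,\qquad
\ell(z)=\min\big\{\ell\in\R:\ k_t\E[w_{z,\ell}(Y);Y>y]\le\ell\big\},\\
\Psi(z)=w_{z,\ell(z)}(0).
\end{gather*}

\begin{theorem}\label{thm:scalar}
For arbitrary beliefs and all $z,\ell\in\R$, the sequence $\Gamma^jw_0$ increases to a finite limit. The expectation $\E[w_{z,\ell}(Y);Y>y]$ is nonincreasing in $\ell$, the minimum $\ell(z)$ exists, and $\Psi(z)-z$ is nondecreasing. Moreover,
\[
I^*(t,y)=y-\max\{z:\Psi(z)\le0\},
\]
and $|z-R^*(t,y)|\le|\Psi(z)|$ for every $z$.
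\end{theorem}

Thus $\ell(z)$ and the sign change of $\Psi$ can both be located by bisection. The function $\Psi$ need not be continuous.

We next connect these results with the partition method. On an interval where $\mathrm dQ=\mathrm{LR}\dd P$, the quantity $\Phi_t(a,b)$ is the $P$-average over $(a,b]$ of
\[
\phi_t(x)=x+\frac{1-(1+\theta)\mathrm{LR}(x)}{k_t}.
\]

\begin{corollary}\label{cor:shape}
Let $U=(\alpha,\beta)\subset\supp P$, with $\beta\le\infty$, and suppose that $\mathrm dQ=\mathrm{LR}\dd P$ on $U$. Write $I^*=I^*(t,\cdot)$.
\begin{enumerate}
\item[(a)] If $\phi_t(x)-x$ is nondecreasing on $U$, then $U$ splits into three consecutive, possibly empty, intervals on which $I^*$ has slopes $0,1,0$.
\item[(b)] If $\phi_t$ is nondecreasing and $1$-Lipschitz on $U$, then for $x\in U$,
\[
I^*(x)=\min\big\{\max\{\phi_t(x),\,I^*(\alpha),\,I^*(\beta)-\beta+x\},\ I^*(\alpha)+x-\alpha,\ I^*(\beta)\big\}.
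\]
\item[(c)] If $\phi_t$ is nonincreasing on $U$, the conclusion of (a) holds with slopes $1,0,1$.
\end{enumerate}
If $\beta=\infty$, the second interval in (a) and (c) is unbounded, and the terms containing $\beta$ in (b) are omitted. In all three cases, every $w_{z,\ell}$ is piecewise linear on $U$, with at most two kinks on each side of $y$.
\end{corollary}

\begin{remark}
Applied to each interval of their partition, Corollary \ref{cor:shape} gives the six forms of the equilibrium contract in \citet[Theorem 2]{GHW25}, with their multiplier $\lambda$ equal to $1$. Their other parameters are endpoint values and kinks of $I^*$, which Theorems \ref{thm:main} and \ref{thm:scalar} determine. Under their assumptions, every trial function $w_{z,\ell}$ has finitely many kinks.
\end{remark}

\begin{remark}
\citet{JXZ24} reduce ruin minimization under a distortion premium to minimizing $H$, with $k_t$ replaced by their decay rate $a^*$ and $Q$ by their dual distribution. Given $a^*$, Theorems \ref{thm:main} and \ref{thm:scalar} therefore solve their double-obstacle problem for every distortion they admit and every claim distribution with finite variance.
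\end{remark}

\subsection{Dependence on time and on beliefs}
In the next theorem, $\E[f(Y)\mid Y\ge y]$ is read as $f(y)$ when $P(Y\ge y)=0$.

\begin{theorem}\label{thm:time}
Let $y>0$. For arbitrary beliefs the following hold.
\begin{enumerate}
\item[(i)] For $0\le s\le t\le T$,
\[
0\le I^*(s,y)-I^*(t,y)\le\big(1-e^{-r(t-s)}\big)\,\E[R^*(t,Y)\mid Y\ge y].
\]
In particular, $I^*(\cdot,y)$ is Lipschitz with constant $r\,\E[Y\mid Y\ge y]$. The displayed upper bound is an equality when $P=Q$ has full support, $\theta>0$ and $y\ge\theta/k_t$.
\item[(ii)] Let $\tilde I^*$ correspond to another pair $(\tilde Q,\tilde\theta)$, and let $\varepsilon\ge0$. If
\[
(1+\tilde\theta)\tilde Q(a,b]\le(1+\theta)Q(a,b]+\varepsilon P(a,b]\quad\text{for all }0\le a<y\le b\le\infty,
\]
then $\tilde I^*(t,y)\ge I^*(t,y)-\varepsilon/k_t$.
\end{enumerate}
\end{theorem}

The insurer thus cedes weakly less of every claim as the horizon approaches or the loading rises, however the layers are arranged.

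\section{Optimal reinsurance for special forms of belief heterogeneity}\label{sec:4}
When the likelihood ratio is nondecreasing, the set $B$ is not needed, and one recovers the formula familiar from bounded isotonic regression \citep[see][]{BRS10}. This case includes $S^Q=g\circ S$ for every continuous concave distortion $g$, and hence Expected Shortfall. \citet{JXZ24} observed that concave distortions lead to a single obstacle.

\begin{proposition}\label{prop:mlr}
Suppose that $P$ is atomless with support $[0,\infty)$, and that $\mathrm dQ=\mathrm{LR}\dd P$ with $\mathrm{LR}$ nondecreasing. Then, for $y>0$,
\[
I^*(t,y)=\sup_{0\le a<y}\ \inf_{y\le b\le\infty}\big(\min\{a,\Phi_t(a,b)\}\big)^+ .
\]
\end{proposition}

In general, the optimal contract need not consist of finitely many pieces. This already happens when the reinsurer rounds each claim up to a whole unit.

\begin{proposition}\label{prop:round}
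Let $P$ be exponential with mean $1$, let $Q$ be the law of $\lceil Y\rceil$ under $P$, and let $\theta\ge0$. For each $t$ there are $s_j\in[j,j+1)$, $j=0,1,\dots$, such that $I^*(t,\cdot)$ has slope $1$ on $(j,s_j)$ and slope $0$ on $(s_j,j+1)$. Moreover, $s_j>j$ for all but finitely many $j$, so the contract has infinitely many layers.
\end{proposition}

\section{Numerical illustration}\label{sec:5}
Let $P$ and $Q$ be exponential with means $1.5$ and $2$, and take $\gamma=0.5$, $r=0.1$, $T=10$ and $\theta=0.35$. This is Case (iii) in Section 5 of \citet{GHW25}, where three parameters are optimized numerically. Here
\[
\phi_t(x)=x+\frac{1-1.0125\,e^{x/6}}{k_t},\qquad \Phi_t(a,\infty)=a+1.5+\frac{1-1.35\,e^{a/6}}{k_t}.
\]
The second function is maximal at $d_t=6\ln(40k_t/9)$, and $\Phi_t(d_t,\infty)=\phi_t(d_t)=d_t+1/k_t-4.5>0$. The contract is
\[
I^*(t,y)=\big(\phi_t(\min\{y,d_t\})\big)^+ .
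\]
To check this, call the right side $I(y)$. It lies in $\C$, because $\phi_t(0)<0$ and $1/4\le\phi_t'<1$ on $[0,d_t]$. The function $s\mapsto k_t\E[I(Y)-\phi_t(Y);Y>s]$ is nonnegative and vanishes where $I'>0$. This is the optimality condition of Lemma \ref{lem:basic} below, applied to the retention. To three decimals:
\begin{center}
\begin{tabular}{c|ccc}
$t$&$0$&$5$&$10$\\\hline
$d_t$&$10.791$&$7.791$&$4.791$\\
maximal indemnity&$7.027$&$4.504$&$2.291$
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:6}
The equilibrium contract can be determined without partitioning the claim axis and without any regularity of the beliefs. Our findings are these: (1) it is given by a max--min formula (Theorem \ref{thm:main}); (2) each of its values is found by two monotone scalar searches (Theorem \ref{thm:scalar}); (3) it is nonincreasing and Lipschitz in time (Theorem \ref{thm:time}); (4) dependence on the claim history creates no further equilibria (Theorem \ref{thm:eq}). The last statement concerns the open-loop notion of Definition \ref{def:eq}. We have not addressed uniqueness among wealth-dependent feedback rules.

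\section*{Appendix}

\subsection*{An auxiliary problem}
Let $k>0$, and let $n:[0,\infty)\to\R$ be right-continuous, integrable and of bounded variation. Set $n(\infty)=0$ and $\mathcal W=\{f-\delta:f\in\C,\ \delta\in\R\}$. For $f\in\C$, $w\in\mathcal W$ and $s\in[0,\infty]$ define
\[
G(f)=\frac k2\E[f(Y)^2]-\int_0^\infty nf'\dd s,\qquad \Lambda_w(s)=n(s)-k\,\E[w(Y);Y>s].
\]
If $u$ is Lipschitz and $u(0)=0$, Fubini's theorem gives $\E[u(Y)w(Y)]=\int u'(s)\E[w(Y);Y>s]\dd s$. Hence, for $f,f+u\in\C$,
\begin{equation}\label{eq:exp}
G(f+u)-G(f)=-\int_0^\infty u'\Lambda_f\dd s+\frac k2\E[u(Y)^2].
\end{equation}
With $k=k_t$, the functional $H(t,I)$ equals $G$ up to a constant in two ways:
\begin{itemize}
\item the \emph{retention form}, with $f=R$ and $n=N$;
\item the \emph{indemnity form}, with $f=I$ and $n(s)=k\,\E[Y;Y>s]-N(s)$.
\end{itemize}
In both forms $\Lambda_f(s)=\pm(N(s)-k\,\E[R(Y);Y>s])$, so its total variation is at most
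\begin{equation}\label{eq:var}
v_0=2+\theta+k\,\E[Y].
\end{equation}
The first lemma combines the known first-order condition with the lattice argument of \citet{T78}.

\begin{lemma}\label{lem:basic}
The functional $G$ has a smallest minimizer $f_-$ and a largest minimizer $f_+$ on $\C$. A function $f\in\C$ is a minimizer if and only if $f'=1$ a.e.\ on $\{\Lambda_f>0\}$ and $f'=0$ a.e.\ on $\{\Lambda_f<0\}$. In that case
\begin{equation}\label{eq:strong}
G(g)-G(f)\ge\frac k2\E\big[(g(Y)-f(Y))^2\big]\quad\text{for all }g\in\C .
\end{equation}
\end{lemma}

\begin{proof}
The set $\C$ is compact and metrizable for locally uniform convergence. Along a convergent sequence the derivatives converge weakly$^*$ in $L^\infty$. Together with dominated convergence, this shows that $G$ is continuous. So the minimizers form a nonempty compact set. It is closed under $\vee$ and $\wedge$, since $G(f\vee g)+G(f\wedge g)=G(f)+G(g)$. The infimum and supremum of a countable dense subset are then $f_-$ and $f_+$.

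By \eqref{eq:exp} and convexity of $\C$, $f$ is a minimizer exactly when $\int(g'-f')\Lambda_f\dd s\le0$ for all $g\in\C$. Since $g'$ is an arbitrary measurable function with values in $[0,1]$, the remaining claims follow.
\end{proof}

The next lemma bounds a minimizer at a single point by testing only exchanges across that point.

\begin{lemma}\label{lem:exchange}
Let $y>0$, and let $w\in\mathcal W$ satisfy $w(0)\le0$. Let $A\subset[0,y)$ and $A'\subset[y,\infty]$ be Borel sets with $\infty\in A'$, such that $w'=0$ a.e.\ on $[0,y)\setminus A$ and $w'=1$ a.e.\ on $[y,\infty)\setminus A'$. If
\[
\Lambda_w(a)\ge\Lambda_w(b)\quad\text{for all }a\in A,\ b\in A',
\]
then $w(y)\le f_+(y)$. If all these inequalities are strict, then $w(y)\le f_-(y)$.
\end{lemma}

\begin{proof}
Let $f$ be a minimizer with $f(y)<w(y)$. Put $\xi=(w-f)^+$, and let $u(x)$ be the minimum of $\xi$ over the closed interval between $x$ and $y$. Then $u$ is Lipschitz, nondecreasing on $[0,y]$ and nonincreasing on $[y,\infty)$. Also $0\le u\le\xi$, $u(0)=0$ and $u(y)=\xi(y)>0$.

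On the open set $\{u<\xi\}$ the function $u$ is locally constant, and $u'=\xi'$ a.e.\ on $\{u=\xi\}$. Hence $u'\in\{0,w'-f'\}$ a.e., so $f+u\in\C$. It also follows that, almost everywhere, $u'>0$ implies $w'>0$ and $u'<0$ implies $w'<1$. Therefore the measures
\[
\pi=u'1_{[0,y)}\dd s,\qquad \pi'=-u'1_{[y,\infty)}\dd s+u(\infty)\delta_\infty
\]
are carried by $A$ and $A'$, respectively. Both have mass $u(y)$. Since $\Lambda_w(\infty)=0$,
\[
\int u'\Lambda_w\dd s=\frac1{u(y)}\iint\big(\Lambda_w(a)-\Lambda_w(b)\big)\,\pi(\mathrm da)\,\pi'(\mathrm db)\ge0,
\]
with strict inequality under the strict hypothesis. Furthermore,
\[
\int u'(\Lambda_f-\Lambda_w)\dd s=k\,\E[u(Y)(w(Y)-f(Y))]\ge k\,\E[u(Y)^2].
\]
By \eqref{eq:exp}, $G(f+u)-G(f)\le-\int u'\Lambda_w\dd s\le0$. So $f+u$ is a minimizer that exceeds $f$ at $y$, which is impossible for $f=f_+$. Under the strict hypothesis $G(f+u)<G(f)$, which is impossible for any minimizer.
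\end{proof}

\begin{lemma}\label{lem:layers}
Let $y,\varepsilon>0$, and let $f_\varepsilon$ minimize $G(f)+5\varepsilon f(y)$ over $\C$. There are $B\in\B$ and $\delta\ge0$ such that $w=I_B-\delta$ satisfies $w(y)=f_\varepsilon(y)$ and
\[
\Lambda_w(a)>\Lambda_w(b)\quad\text{for all }a\in B\cap[0,y),\ b\in[y,\infty]\setminus B .
\]
If $v$ is the total variation of $\Lambda_{f_\varepsilon}$, then $B$ and $[0,\infty)\setminus B$ each have at most $(v/\varepsilon+3)/2$ layers. Moreover, $\liminf_{\varepsilon\downarrow0}f_\varepsilon(y)\ge f_-(y)$.
\end{lemma}

\begin{proof}
The perturbed functional is $G$ with $n$ replaced by $n-5\varepsilon1_{[0,y)}$. So $f_\varepsilon$ satisfies the condition of Lemma \ref{lem:basic} with $\Lambda=\Lambda_{f_\varepsilon}-5\varepsilon1_{[0,y)}$.

Divide each of $[0,y)$ and $[y,\infty)$ into half-open cells as follows. Start at the left endpoint $s_0$, and set $s_{j+1}=\inf\{s>s_j:|\Lambda(s)-\Lambda(s_j)|>\varepsilon\}$ as long as this point lies in the interval. Right-continuity gives $s_{j+1}>s_j$ and $|\Lambda(s_{j+1})-\Lambda(s_j)|\ge\varepsilon$. Hence there are at most $v/\varepsilon+2$ cells in total. On each cell let $\sigma$ be the value of $\Lambda$ at its left endpoint, so that $|\sigma-\Lambda|\le\varepsilon$. Define
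\[
B=\{s<y:\sigma(s)\ge-\varepsilon\}\cup\{s\ge y:\sigma(s)>\varepsilon\},\qquad w=I_B-I_B(y)+f_\varepsilon(y).
\]
The set $B$ is a union of cells, which gives the bound on the numbers of layers.

On $[0,y)\setminus B$ we have $\Lambda<0$, so $f_\varepsilon'\le1_B$ a.e.\ on $[0,y)$. On $B\cap[y,\infty)$ we have $\Lambda>0$, so $f'_\varepsilon\ge1_B$ a.e.\ on $[y,\infty)$. Hence $w\le f_\varepsilon$ everywhere, and $\delta=-w(0)\ge0$. For $a,b$ as in the statement, $\Lambda(a)\ge-2\varepsilon$ and $\Lambda(b)\le2\varepsilon$. Using $w\le f_\varepsilon$ on $(a,b]$, we get
\[
\Lambda_w(a)-\Lambda_w(b)\ge\Lambda_{f_\varepsilon}(a)-\Lambda_{f_\varepsilon}(b)=\Lambda(a)+5\varepsilon-\Lambda(b)\ge\varepsilon .
\]
Finally, $G(f_\varepsilon)\le\min G+5\varepsilon y$. So every limit point of $f_\varepsilon$ as $\varepsilon\downarrow0$ minimizes $G$, and compactness gives the last claim.
\end{proof}

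\begin{lemma}\label{lem:compare}
Let $\tilde f$ be a minimizer for data $(\tilde k,\tilde n)$, and let $y>0$ and $\delta\ge0$. Suppose that for all $0\le a<y\le b\le\infty$,
\[
(\tilde n-n)(a)-(\tilde n-n)(b)+(k-\tilde k)\,\E[\tilde f(Y);a<Y\le b]\le k\delta P(a,b].
\]
Then $\tilde f(y)\le f_+(y)+\delta$.
\end{lemma}

\begin{proof}
Let $\tilde\Lambda(s)=\tilde n(s)-\tilde k\,\E[\tilde f(Y);Y>s]$ and $w=\tilde f-\delta$. The hypothesis says that $\Lambda_w(a)-\Lambda_w(b)\ge\tilde\Lambda(a)-\tilde\Lambda(b)$. By Lemma \ref{lem:basic}, we may apply Lemma \ref{lem:exchange} with $A=\{\tilde\Lambda\ge0\}\cap[0,y)$ and $A'=\{\tilde\Lambda\le0\}\cap[y,\infty]$.
\end{proof}

\subsection*{Proofs of the results}
When $t$ is fixed, we drop it from the notation.

\begin{proof}[Proof of Proposition \ref{prop:exist}]
By Lemma \ref{lem:basic}, $I^*$ exists. It is $f_-$ in the indemnity form, and $R^*$ is $f_+$ in the retention form. Use the retention form. By \eqref{eq:strong} and continuity, all minimizers agree on $\{0\}\cup\supp P$, so they share the same function $\Lambda=\Lambda_f$.

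Let $(\alpha,\beta)$ be a component of $(0,\infty)\setminus\supp P$. On it, $\Lambda(s)-\Lambda(s')=(1+\theta)Q(s,s']$ for $s<s'$. Thus the zeros of $\Lambda$ in $(\alpha,\beta)$ form an interval whose interior $O$ is $Q$-null, hence disjoint from $\Sigma$. If $\beta=\infty$, then $O$ is empty or unbounded, because $\Lambda(\infty)=0$. Two minimizers have the same derivative a.e.\ on $(\alpha,\beta)\setminus O$. They agree at $\alpha$, and at $\beta$ if it is finite. So they agree on $(\alpha,\beta)\setminus O$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eq}]
The strategy $I^*$ is admissible by Theorem \ref{thm:time}(i), whose proof does not use the present theorem. Put $\kappa_s=e^{r(T-s)}$ and $\nu(f)=(1+\theta)\int f\dd Q-\int f\dd P$, which is bounded on $\C$. Let $\tilde\mu$ be the compensated claim measure. A strategy with retention $R_s$ gives
\begin{equation}\label{eq:XT}
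X(T)=\kappa_tX(t)+\int_t^T\kappa_s\big(c-(1+\theta)\E^Q[Y]+\nu(R_s)\big)\dd s-\int_t^T\!\!\int\kappa_sR_s\dd\tilde\mu .
\end{equation}
The formula for $J_t(I^*)$ follows from the It\^o isometry.

\emph{Step 1: a bound on the martingale integrand.} Fix an admissible strategy $\hat I$ with retention $\hat R$, and set $D_s=\kappa_s(\nu(\hat R_s)-\nu(R^*_s))$. Every martingale in the natural filtration of $\mu$ is a constant plus the integral of a predictable field against $\tilde\mu$ \citep[Theorem III.4.37]{JS03}. So
\[
M_t:=\E_t\int_0^TD_s\dd s=M_0+\int_0^t\!\!\int Z_s(y)\,\tilde\mu(\mathrm ds,\mathrm dy)
\]
for some predictable $Z$. Suppose that $|D_s|\le d(s)$ a.e., with $d$ bounded and deterministic. Then $|M_t-\int_0^tD_s\dd s|\le\int_t^Td(s)\dd s$, so a jump of $M$ at time $t$ has size at most $2\int_t^Td(s)\dd s$. At a claim of size $y$ this jump equals $Z_t(y)$. By the compensation formula,
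\begin{equation}\label{eq:Z}
|Z_t(y)|\le\eta(t):=2\int_t^Td(s)\dd s\qquad \mathrm dt\otimes\mathrm d\mathbb P\otimes P(\mathrm dy)\text{-a.e.}
\end{equation}
Since $D$ is bounded, we may take $Z$ bounded.

\emph{Step 2: the effect of a deviation.} By \eqref{eq:XT}, $\hat X(T)-\E_t\hat X(T)=W_T-W_t$, where $W=\int_0^\cdot\!\int(Z_s-\kappa_s\hat R_s)\dd\tilde\mu$. Switching to a retention $R$ on $(t,t+h]$ adds $V_1-V_2$ to $\hat X(T)$, where
\[
V_1=\int_t^{t+h}\kappa_s\big(\nu(R_s)-\nu(\hat R_s)\big)\dd s,\qquad V_2=\int_t^{t+h}\!\!\int\kappa_s(R_s-\hat R_s)\dd\tilde\mu .
\]
Both are conditionally uncorrelated with $W_T-W_{t+h}$. Each of $|V_1|$, $\E_t[V_2^2]$ and $\E_t[(W_{t+h}-W_t)^2]$ is $O(h)$, with a deterministic constant. So $V_1$ changes the conditional variance by $O(h^{3/2})$. By the It\^o isometry, the total change in variance is
\[
\E_t\int_t^{t+h}\!\!\int\big[(Z_s-\kappa_sR_s)^2-(Z_s-\kappa_s\hat R_s)^2\big]\dd P\dd s+O(h^{3/2}).
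\]
The mean changes by $\E_tV_1$. Therefore
\begin{equation}\label{eq:dev}
J_t(\hat I)-J_t(I^h)=\E_t\int_t^{t+h}\kappa_s\big(G_s^Z(R_s)-G_s^Z(\hat R_s)\big)\dd s+O(h^{3/2}),
\end{equation}
where $G^Z_s(f)=\frac{k_s}2\int f^2\dd P-\nu(f)-\gamma\int Z_sf\dd P$. For $\hat I=I^*$ we have $Z=0$, and the integrand is nonnegative. So $I^*$ is an equilibrium.

\emph{Step 3: pointwise optimality.} Now let $\hat I$ be any equilibrium. We use a differentiation argument in the manner of \citet{HJZ17}. Take $R_s=f$ for a fixed $f\in\C$, and let $\Theta_s$ be the integrand in \eqref{eq:dev}. It is bounded and predictable. By Lebesgue's differentiation theorem and Fubini's theorem, for a.e.\ $t$ we have $j\int_t^{t+1/j}\Theta_s\dd s\to\Theta_t$ a.s. Conditional dominated convergence and Definition \ref{def:eq} give $\Theta_t\ge0$ a.s. Letting $f$ run through a countable dense subset of $\C$, we find that $\hat R_t$ minimizes $G^Z_t$ over $\C$ for almost every $(t,\omega)$.

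\emph{Step 4: uniqueness.} The functional $G_t^Z$ is the retention form with $\gamma\int_{(\cdot,\infty)}Z_t\dd P$ added to $n$. In the indemnity form the same function is subtracted from $n$. By \eqref{eq:Z}, Lemma \ref{lem:compare} applies to both forms with $\delta=\gamma\eta(t)/k_t=\eta(t)/\kappa_t$. Together with Proposition \ref{prop:exist}, it gives, almost everywhere,
\begin{equation}\label{eq:sup}
\sup_{\Sigma}|\hat R_t-R^*_t|\le\eta(t)/\kappa_t .
\end{equation}
Hence $|D_t|\le(2+\theta)\eta(t)=2(2+\theta)\int_t^Td(s)\dd s$. Start from a constant bound $d=C$ and iterate. For every $j$ we may then take $d(t)=C\,(2(2+\theta)(T-t))^j/j!$. The corresponding $\eta$ tends to $0$, and \eqref{eq:sup} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Use the indemnity form, in which $f_-=I^*$. For $w=I_B-\delta$,
\[
\Lambda_w(a)-\Lambda_w(b)=\begin{cases}kP(a,b]\,(\Delta(B;a,b)+\delta),&P(a,b]>0,\\-(1+\theta)Q(a,b],&P(a,b]=0.\end{cases}
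\]
In both cases the left side is positive exactly when $\Delta(B;a,b)+\delta>0$. If $\delta$ exceeds the supremum in the definition of $\underline I(B;y)$, the strict part of Lemma \ref{lem:exchange} applies with $A=B\cap[0,y)$ and $A'=[y,\infty]\setminus B$. It gives $I_B(y)-\delta\le I^*(y)$. Hence $\underline I(B;y)\le I^*(y)$ for every $B$. Conversely, the pair $(B,\delta)$ of Lemma \ref{lem:layers} satisfies
\begin{equation}\label{eq:low}
\underline I(B;y)\ge I_B(y)-\delta=f_\varepsilon(y).
\end{equation}
Letting $\varepsilon\downarrow0$ proves that $\sup_B\underline I(B;y)=I^*(y)$.

Now use the retention form, in which $f_+=R^*$. The set $B^c=[0,\infty)\setminus B$ belongs to $\B$. For $w=I_{B^c}-\delta$,
\[
\Lambda_w(a)-\Lambda_w(b)=\begin{cases}kP(a,b]\,(\delta-\Delta(B;a,b)),&P(a,b]>0,\\(1+\theta)Q(a,b],&P(a,b]=0.\end{cases}
\]
This is nonnegative exactly when $\Delta(B;a,b)\le\delta$. If the supremum in the definition of $\overline I(B;y)$ is finite, take it as $\delta$. Lemma \ref{lem:exchange} gives $y-\overline I(B;y)\le R^*(y)$, that is, $\overline I(B;y)\ge I^*(y)$. Conversely, if $B^c$ is the set supplied by Lemma \ref{lem:layers}, then
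\begin{equation}\label{eq:up}
y-\overline I(B;y)\ge f_\varepsilon(y).
\end{equation}
For $y\in\Sigma$ we have $f_-(y)=R^*(y)$, so letting $\varepsilon\downarrow0$ gives $\inf_B\overline I(B;y)=I^*(y)$.

(ii) The hypothesis implies $y\in\Sigma$. Take $\varepsilon=v_0/m$, with $v_0$ from \eqref{eq:var}. The sets in \eqref{eq:low} and \eqref{eq:up} then have at most $(m+3)/2\le m$ layers. In either form, let $u=f_--f_\varepsilon$. Adding the inequalities \eqref{eq:strong} for $G$ and for the perturbed functional gives
\[
k\,\E[u(Y)^2]\le5\varepsilon u(y).
\]
Thus $0\le u(y)\le y$. Since $u$ is $1$-Lipschitz, $u(x)\ge u(y)-(y-x)$ on $[y-u(y),y]$, so $\E[u(Y)^2]\ge p\,u(y)^3/3$. Hence $u(y)\le\sqrt{15\varepsilon/(kp)}$. The claim follows from \eqref{eq:low} and \eqref{eq:up}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
Raising $w$ raises $K_w$ to the right of $y$ and lowers it to the left. So $\Gamma$ preserves order, and it acts on the two sides of $y$ separately. Every $\Gamma w$ lies in $\mathcal W$ and equals $z$ at $y$, hence dominates $w_0$. Therefore $\Gamma^jw_0$ increases to some $w_{z,\ell}\in\mathcal W$. Along this sequence, the sets $\{K>\ell\}$ on the right increase to the corresponding set for the limit, and the sets $\{K\ge\ell\}$ on the left decrease to theirs. Thus $\Gamma w_{z,\ell}=w_{z,\ell}$. By induction, on either side of $y$,
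\begin{equation}\label{eq:least}
\Gamma\bar w\le\bar w\quad\Longrightarrow\quad w_{z,\ell}\le\bar w\qquad(\bar w\in\mathcal W).
\end{equation}
Induction also shows that $w_{z,\ell}-z$ is nondecreasing in $z$ everywhere, nonincreasing in $\ell$ on $[y,\infty)$, and nondecreasing in $\ell$ on $[0,y]$.

Let $\ell_i\downarrow\ell$. On $[y,\infty)$ the functions $w_{z,\ell_i}$ increase to some $\bar w\le w_{z,\ell}$, and the sets $\{K_{w_{z,\ell_i}}>\ell_i\}$ increase to $\{K_{\bar w}>\ell\}$. So $\bar w$ is a fixed point there for the threshold $\ell$, and $\bar w=w_{z,\ell}$ by \eqref{eq:least}. Consequently $\ell\mapsto\E[w_{z,\ell}(Y);Y>y]$ is bounded, nonincreasing and right-continuous. It follows that $\ell(z)$ exists. By the monotonicity above, $\ell(z)$ is nondecreasing in $z$, and then so is $\Psi(z)-z$.

Use the retention form, in which $K_w=\Lambda_w+k\,\E[w(Y);Y>y]$ on $[0,\infty]$. Suppose that $\Psi(z)\le0$, and let $w=w_{z,\ell(z)}$. Then $w(0)\le0$ and $K_w(\infty)\le\ell(z)$. Lemma \ref{lem:exchange} applies with
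\[
A=\{K_w\ge\ell(z)\}\cap[0,y),\qquad A'=\{K_w\le\ell(z)\}\cap[y,\infty],
\]
and gives $z\le R^*(y)$.

Conversely, let $z^*=R^*(y)$ and $\ell^*=k\,\E[R^*(Y);Y>y]$. Then $K_{R^*}-\ell^*=\Lambda_{R^*}$, so Lemma \ref{lem:basic} gives $\Gamma R^*\le R^*$ for these parameters. By \eqref{eq:least}, $w_{z^*,\ell^*}\le R^*$. Hence $\ell(z^*)\le\ell^*$ and $\Psi(z^*)\le w_{z^*,\ell^*}(0)\le0$. This proves the formula for $I^*$.

Finally, if $z\le z^*$, then $\Psi(z)\le\Psi(z^*)-(z^*-z)\le z-z^*$. If $z^*<z'<z$, then $\Psi(z)\ge\Psi(z')+z-z'>z-z'$, and we let $z'\downarrow z^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:shape}]
Let $(w,K)$ be either $(R^*,\Lambda_{R^*})$, in the retention form, or $(w_{z,\ell},K_{w_{z,\ell}}-\ell)$. In both cases $w'=1$ a.e.\ on $\{K>0\}$ and $w'=0$ a.e.\ on $\{K<0\}$. With $\rho(x)=x-\phi(x)$ and $q=w-\rho$, we have $\mathrm dK=kq\dd P$ on $U$.

(a) Here $\rho$ is nonincreasing, so $q$ is nondecreasing. Let $s<s'<s''$ in $U$. If $q(s')\le0$ then $K(s')\le K(s)$, and otherwise $K(s')\le K(s'')$. So $K$ is quasi-convex, and $\{K\le0\}$ is an interval. Since $U\subset\supp P$, the function $K$ is strictly monotone on each of the intervals $\{q<0\}$ and $\{q>0\}$, and has at most one zero in each. On the interval $\{q=0\}$ the function $w=\rho$ is both nondecreasing and nonincreasing, hence constant. Therefore $w'=0$ a.e.\ on $\{K\le0\}$, and $w'=1$ a.e.\ elsewhere in $U$.

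If $\beta=\infty$ and $w=R^*$, then $K(\infty)=0$, so $\{K\le0\}$ is empty or unbounded. If it were empty, we would have $w'=1$ on $U$ and $q>0$ eventually. Then $K$ would increase to $0$ through positive values, which is impossible.

(c) Apply the same argument to $x-w(x)$, $\phi$ and $-K$ in place of $w$, $\rho$ and $K$.

(b) Here $q$ is Lipschitz and $Kq'\ge0$ a.e., so
\[
\mathrm d(qK)=Kq'\dd s+kq^2\dd P\ge0 .
\]
Thus $U$ splits into three consecutive intervals on which $qK<0$, $qK=0$ and $qK>0$. In the interior of the second, $q=0$ because $U\subset\supp P$; so $w=\rho$ and $K$ is constant there. On each of the other two, $q$ and $K$ have constant signs. On the first, either $w(x)=w(\alpha)>\rho(x)$ throughout, or $w(x)=w(\alpha)+x-\alpha<\rho(x)$ throughout. On the third, if $\beta<\infty$, either $w(x)=w(\beta)-\beta+x>\rho(x)$ throughout, or $w(x)=w(\beta)<\rho(x)$ throughout.

If $\beta=\infty$ and $w=R^*$, the moment assumptions give $sK(s)\to0$. Then $qK\to0$, and the third interval is empty. In every case, $R^*(x)$ is the value nearest to $\rho(x)$ among those allowed by the endpoint values and the slope constraint. This is the stated formula.

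Finally, $w_{z,\ell}$ is affine on the first and third intervals. It is also affine on the second on each side of $y$, because $K$ is constant in its interior.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}]
We apply Lemma \ref{lem:compare} in the retention form.

(i) We have $k_s\ge k_t$. Taking $\tilde k=k_s$, $k=k_t$ and $\delta=0$ gives $R^*(s,y)\le R^*(t,y)$. For the other bound, note that every $f\in\C$ is nondecreasing, so
\[
\E[f(Y);a<Y\le b]\le P(a,b]\ \E[f(Y)\mid Y\ge y]\qquad(a<y\le b).
\]
We may therefore take $\tilde k=k_t$, $k=k_s$ and $\delta=(1-k_t/k_s)\,\E[R^*(t,Y)\mid Y\ge y]$. If $P=Q$ has full support and $\theta>0$, Lemma \ref{lem:basic} gives $R^*(t,y)=\min\{y,\theta/k_t\}$. For $y\ge\theta/k_t$, both sides of the upper bound then equal $\theta/k_t-\theta/k_s$.

(ii) Take $\tilde k=k=k_t$, $\tilde n=(1+\tilde\theta)S^{\tilde Q}-S$ and $\delta=\varepsilon/k_t$.
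\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mlr}]
In the retention form, $\Lambda=\Lambda_{R^*}$ is continuous on $[0,\infty]$, and
\begin{equation}\label{eq:mlr}
\Lambda(a)-\Lambda(b)=kP(a,b]\big(\E[I^*(Y)\mid a<Y\le b]-\Phi(a,b)\big).
\end{equation}
Let $(\alpha,\beta)$ be a component of $\{s>0:\Lambda(s)<0\}$. Then $\Lambda(\beta)=0$ and $R^*$ is constant on $(\alpha,\beta)$. As a function of $1-S$, the function $\Lambda$ has slope $1+kR^*-(1+\theta)\mathrm{LR}$ there, so it is concave. This excludes $\Lambda(\alpha)=0$. Hence $\alpha=0$, and $\Lambda$ is nondecreasing on $[0,\beta]$. So there is $a_0\in[0,\infty]$ with $I^*(x)=x$ for $x\le a_0$ and $\Lambda\ge0$ on $[a_0,\infty]$. Moreover, $\Lambda(a)\le\Lambda(b)$ whenever $a<b$ and $\Lambda(a)\le0$.

Let $a<y$. If $a\le a_0$, then $a=I^*(a)\le I^*(y)$. If $a>a_0$, let $b$ be the first zero of $\Lambda$ in $[y,\infty]$. Then $I^*$ is constant between $y$ and $b$, and \eqref{eq:mlr} gives $\Phi(a,b)\le I^*(y)$. So the right side of the formula is at most $I^*(y)$.

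For the reverse inequality we may assume $I^*(y)>0$. Since $I^*$ is locally constant on $\{\Lambda>0\}$, the set $\{a<y:\Lambda(a)\le0\}$ is nonempty, and the supremum of $I^*$ over it is $I^*(y)$. For $a$ in this set and any $b\ge y$, \eqref{eq:mlr} gives $\Phi(a,b)\ge I^*(a)$. Also $a\ge I^*(a)$. Taking the supremum over these $a$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:round}]
Let $m(s)=\E[R^*(Y)\mid Y>s]$, which is continuous and nondecreasing, and let $\bar m=((1+\theta)e-1)/k>0$. Since $S^Q(s)=e^{-\lfloor s\rfloor}$, the function $\Lambda=\Lambda_{R^*}$ of the retention form satisfies
\begin{equation}\label{eq:round}
e^s\Lambda(s)=k(\bar m-m(s))-(1+\theta)\big(e-e^{s-\lfloor s\rfloor}\big).
\end{equation}
We claim that $m<\bar m$ everywhere. Otherwise, let $x$ be the first point with $m(x)\ge\bar m$. Then $\Lambda<0$ on $[x,\infty)$, so $R^*$ is constant there and equals $m(x)$. As $R^*(0)=0$, we have $x>0$, and hence $m(x)=\bar m$. For $s=x-h$ with small $h>0$,
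\[
\bar m-m(s)\le h(1-e^{-h})\le h^2,\qquad e-e^{s-\lfloor s\rfloor}\ge h .
\]
By \eqref{eq:round}, $\Lambda<0$ just to the left of $x$. So $R^*=m=\bar m$ there as well, contradicting the choice of $x$.

By the claim and \eqref{eq:round}, $\Lambda$ has a positive left limit at each positive integer. It is strictly increasing on $[j,j+1)$, since $\mathrm d\Lambda=(1+kR^*)\dd P$ in the interior. Lemma \ref{lem:basic} now gives the points $s_j\in[j,j+1)$. Finally, $R^*\le m<\bar m$ gives $\sum_j(j+1-s_j)\le\bar m$, so $s_j=j$ for only finitely many $j$.
\end{proof}

\end{document}
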